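\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BZ}{\mathcal{B}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\dist}{dist}

\title{On the Kolmogorov $n$-Width of Isolated Groups of Bloch Bands:\\[6pt]
A Linear Recurrence Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
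We give a short, elementary proof of Srivastava's bound $Ce^{-\beta n^{1/d}}$
on the Kolmogorov $n$-width of an isolated Bloch band, or of an isolated group
of $J$ bands, over a $d$-dimensional Brillouin zone. The setting is a
discretized Hermitian problem with positive definite mass matrix, in which the
wave vector enters through the Bloch phase factors. A Bloch mode is the initial
value of a bounded solution of a linear recurrence that does not contain the
eigenvalue. Solving the recurrence by a geometric series and counting monomials
gives the bound. Analytic perturbation theory, contour integrals, smooth frames
and approximation theorems are not needed. The constants are explicit in $J$,
the spectral gap, a Lipschitz constant of the matrices, the size of the zone and
the conditioning of the mass matrix. An example shows that, for constants
independent of the matrix size, the exponent $1/d$ and the dependence of the
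rate on $J$ are optimal in this class of problems.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Kolmogorov $n$-width, Bloch eigenvalue problem,
reduced-order models, Lyapunov--Perron method

\section{Introduction}

Elastic, acoustic and electromagnetic waves in a periodic medium are described
by one eigenvalue problem for each wave vector $\kk$ in the Brillouin zone.
Reduced-order methods, such as Hussein's Reduced Bloch Mode
Expansion~\cite{Hussein}, solve all of these problems in a single subspace of
small dimension $n$. The best accuracy that such a subspace can offer is the
Kolmogorov $n$-width~\cite{Pinkus} of the set of Bloch modes.
Srivastava~\cite{Srivastava} bounded this width by $Ce^{-\beta n^{1/d}}$ for an
isolated band, and by $Ce^{-\beta(n-J)^{1/d}}$ for the first $J$ bands when a
gap separates them from the rest. The rate is governed by the ratio of the gap
$\delta$ to a perturbation constant $L$.

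\textit{For eigenvalue problems}, the established route to such bounds passes
through holomorphy. The argument of~\cite{Srivastava} continues the eigenvector
or spectral projector to complex $\kk$ by Kato's theory~\cite{Kato}, selects a
holomorphic frame over the whole zone, and invokes multivariate Fourier
approximation. With one parameter, Sirkovi\'c and Kressner~\cite{SK} interpolate
an analytic eigenvector at Chebyshev nodes. Hrobat and Nakatsukasa~\cite{HN}
also treat clusters, assuming spectral separation on a Bernstein ellipse and
obtaining the frame from the triviality of a holomorphic vector bundle. With
several parameters, Grubi\v{s}i\'c, Hakula and Laaksonen~\cite{GHL} construct
analytic extensions of isolated eigenspaces. Stamm and Zeng~\cite{SZ} obtain
local convergence orders for spaces built from derivatives of the spectral
projector, which they represent by a contour integral.

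\textit{For source problems} with affine parameter dependence there is a more
direct route, used for example by Bachmayr and Cohen~\cite{BC}. A truncated
Neumann series is a polynomial in the parameters, and its coefficients span a
good subspace. The obstacle to doing this for an eigenvector is that the series
contains the unknown eigenvalue. Counting the eigenvalue as one more parameter
weakens the exponent from $1/d$ to $1/(d+1)$.

We remove this obstacle by replacing the eigenvalue with a shift. After the
spectrum is centered and scaled, an eigenvalue of interest becomes a number $z$
with $|z|\le1$. Its eigenvector $\uu$ generates the bounded sequence
$\uu,z\uu,z^2\uu,\dots$, on which multiplication by $z$ is the shift. This
sequence solves a linear source problem with a $J$-dimensional source, so the
direct route applies. The formula that solves the recurrence is the classical
one of Lyapunov and Perron~\cite{Perron}. The underlying notion of dichotomy has
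been used to separate the spectra of matrix pencils~\cite{Malyshev}, and the
associated stable subspaces are known to depend analytically on
parameters~\cite{BV}. Passing from local approximations to widths by a covering
is also standard~\cite[Section~4.2]{CD}. Our contribution is to combine these
devices into a proof that uses only real wave vectors and treats single bands
and crossing bands in the same way.

The rest of this section fixes the setting. Section~\ref{sec:width} reduces
width bounds to local approximation. Section~\ref{sec:analysis} constructs the
local approximation, deduces both theorems, and compares the constants with those
of~\cite{Srivastava}. Section~\ref{sec:conclusions} concludes, and
Appendix~\ref{app:example} contains the lower bound, which the proof does not
use.

\subsection{Problem formulation}

Let $\BZ\subset\R^d$ be the Brillouin zone or any compact part of it, and let
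$D>0$ be the diameter of a cube containing $\BZ$. The discretized Bloch problem
on $V=\C^N$ is
\begin{equation}\label{eq:evp}
  K(\kk)\,\uu=\lambda\,M(\kk)\,\uu,\qquad \lambda=\omega^2,\quad \kk\in\BZ,
\end{equation}
with Hermitian matrices $K(\kk)\ge0$ and $M(\kk)>0$. (Singular mass matrices are
discussed in Section~\ref{sec:scope}.) At each $\kk$ we fix an
$M(\kk)$-orthogonal basis of eigenvectors $\uu_j(\kk)$, with eigenvalues
$\lambda_1(\kk)\le\dots\le\lambda_N(\kk)$. The basis need not be continuous in
$\kk$.

Errors are measured in an arbitrary norm $\norm{\cdot}_V$. We write
$\norm{\vv}_\kk^2=\vv^HM(\kk)\vv$ and let $\kappa\ge1$ be the condition number
of the mass matrix relative to $V$: for some $\mu>0$,
\begin{equation}\label{eq:kappa}
  \mu\norm{\vv}_V^2\le\norm{\vv}_\kk^2\le\kappa\mu\norm{\vv}_V^2
  \qquad(\vv\in V,\ \kk\in\BZ).
\end{equation}
If $M$ is constant and $V$ carries the mass norm, then $\kappa=1$.

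\subsection{Band groups and solution manifolds}

Let $\calJ$ be a set of $J$ consecutive band indices, and let $\delta>0$. The
group has \emph{gap $\delta$ at $\kk$} if
\begin{equation}\label{eq:gap}
  |\lambda_i(\kk)-\lambda_j(\kk)|\ge\delta\qquad(j\in\calJ,\ i\notin\calJ).
\end{equation}
Its spectral subspace is $\calS(\kk)=\operatorname{span}\{\uu_j(\kk):j\in\calJ\}$.
A \emph{solution manifold} for the group is any bounded set
\[
  \calM=\bigcup_{\kk\in\BZ}\calM(\kk),\qquad \calM(\kk)\subset\calS(\kk).
\]
This includes the normalized eigenvectors in any gauge, as well as the
orthonormal frames of $\calS(\kk)$ used in~\cite{Srivastava}.

\subsection{Dependence on $\kk$}

As in~\cite{Srivastava}, the entries of $K(\kk)$ and $M(\kk)$ are linear
combinations of the monomials
\begin{equation}\label{eq:monomials}
  \prod_{\nu=1}^d e^{i\alpha_\nu\kk\cdot\mathbf a_\nu},
  \qquad \alpha_\nu\in\{-1,0,1\},
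\end{equation}
where $\mathbf a_1,\dots,\mathbf a_d$ are the lattice vectors. The constant $L$
is introduced there, without a formula, as the Lipschitz constant supplied by
perturbation theory for Hermitian pencils. We make it explicit. For Hermitian
$X$ put $|X|_{\kk}=\max_{\vv\ne0}|\vv^HX\vv|/\norm{\vv}_\kk^2$, and let $L>0$
satisfy
\begin{equation}\label{eq:L}
  |K(\kk)-K(\kk_0)|_{\kk_0}+\Lambda\,|M(\kk)-M(\kk_0)|_{\kk_0}
  \le L\norm{\kk-\kk_0}\qquad(\kk,\kk_0\in\BZ),
\end{equation}
where $\Lambda=\delta/2+\max\{\lambda_j(\kk):j\in\calJ,\ \kk\in\BZ\}$. Such an
$L$ exists by \eqref{eq:monomials}. The resulting Lipschitz bound on the
eigenvalues is proved in \eqref{eq:weyl} below.

\section{Kolmogorov $n$-Widths}\label{sec:width}

\begin{definition}[Kolmogorov $n$-width]
For a bounded set $\calM\subset V$,
\[
  d_n(\calM,V)=\inf_{\dim W\le n}\ \sup_{\uu\in\calM}\ \dist_V(\uu,W),
\]
where $W$ ranges over the linear subspaces of $V$.
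\end{definition}

It suffices to approximate $\calM$ near each point of $\BZ$, because the local
subspaces can be added together.

\begin{proposition}[From local to global approximation]\label{prop:cover}
Let $h>0$, and let $\norm{\uu}_V\le C_0$ on $\calM$. Suppose that for each
$\kk_0\in\BZ$ and each integer $m\ge1$, some subspace of dimension at most
$J(2m)^d$ approximates every $\uu\in\calM(\kk)$ with $\norm{\kk-\kk_0}\le h$ to
within $2^{-m}C_0$. Then
\[
  d_n(\calM,V)\le 2C_0\exp\Bigl(-\frac{\log2}{2(1+D/h)}\,(n/J)^{1/d}\Bigr)
  \qquad(n\ge0).
\]
\end{proposition}

\begin{proof}
Put $p=\lceil D/h\rceil\le 1+D/h$ and $m=\lfloor(n/J)^{1/d}/(2p)\rfloor$. It is
enough to show that $d_n\le2^{-m}C_0$, which is clear if $m=0$. Otherwise, cut
the cube containing $\BZ$ into $p^d$ cubes of diameter at most $h$, and pick a
point $\kk_0\in\BZ$ in each one that meets $\BZ$. The sum of the corresponding
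subspaces has dimension at most $J(2pm)^d\le n$ and has the required accuracy.
\end{proof}

\section{$n$-Width Analysis by a Linear Recurrence}\label{sec:analysis}

We now construct the local subspaces. We use two textbook facts about Hermitian
matrices~\cite[Chapter~4]{HJ}. A congruence preserves the numbers of negative,
zero and positive eigenvalues (Sylvester). A Hermitian perturbation moves the
$j$-th smallest eigenvalue by at most its spectral norm (Weyl).

\paragraph{Centering and scaling.}
Fix a point $\kk_0\in\BZ$ at which the group has gap $\delta$. Use the normalized
eigenbasis at $\kk_0$ as coordinates, so that $M(\kk_0)=I$ and
$K(\kk_0)=\operatorname{diag}(\lambda_i(\kk_0))$. This congruence preserves
\eqref{eq:monomials}. It turns $\norm{\cdot}_{\kk_0}$ and $|\cdot|_{\kk_0}$ into
the Euclidean and spectral norms, both written $\norm{\cdot}$. Let $P$ be the
projection onto the coordinates in $\calJ$, and let $Q=I-P$.

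Take the smallest interval containing the $\lambda_j(\kk_0)$ with $j\in\calJ$,
extend it by $\delta/2$ at each end, and call the result $[c-s,c+s]$. Then
$c\ge0$ and $c+s\le\Lambda$. Set
\[
  A=\frac{K(\kk_0)-cI}{s},\qquad \gamma=\frac{\delta}{2s}\in(0,1].
\]
The matrix $A$ is diagonal, and \eqref{eq:gap} gives
\begin{equation}\label{eq:split}
  |A_{ii}|\le1-\gamma\quad(i\in\calJ),\qquad
  |A_{ii}|\ge1+\gamma\quad(i\notin\calJ).
\end{equation}

Now let $\kk\in\BZ$ satisfy $\norm{\kk-\kk_0}\le\delta/(8L)$, and write
$\Delta K=K(\kk)-K(\kk_0)$ and $\Delta M=M(\kk)-I$. Let $j\in\calJ$. By
Sylvester's law, the $j$-th eigenvalue of $K(\kk)-\lambda_j(\kk)M(\kk)$ is zero.
Comparing this matrix with $K(\kk_0)-\lambda_j(\kk)I$ by Weyl's inequality gives
\begin{equation}\label{eq:weyl}
  |\lambda_j(\kk_0)-\lambda_j(\kk)|
  \le\norm{\Delta K}+\Lambda\norm{\Delta M}\le L\norm{\kk-\kk_0}\le\delta/8 .
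\end{equation}
Hence $z_j=(\lambda_j(\kk)-c)/s$ satisfies $|z_j|\le1$.

\paragraph{Eliminating the eigenvalue.}
Write a given $\uu\in\calS(\kk)$ as $\sum_{j\in\calJ}\vv_j$, where $\vv_j$ is a
multiple of $\uu_j(\kk)$, and put
\[
  w_t=\sum_{j\in\calJ}z_j^{\,t}\,\vv_j,\qquad t=0,1,2,\dots
\]
Then $w_0=\uu$, and $\norm{w_t}_\kk\le\norm{\uu}_\kk$ by orthogonality. Thus $w$
lies in the space $\ell^\infty$ of bounded sequences in $\C^N$, normed by
$\norm{w}_\infty=\sup_t\norm{w_t}$. Equation \eqref{eq:evp} for $\vv_j$ reads
\[
  (z_jI-A)\vv_j=s^{-1}(\Delta K-c\,\Delta M)\vv_j-z_j\,\Delta M\,\vv_j .
\]
Multiplying by $z_j^{\,t}$ and summing over $j$, we obtain
\begin{equation}\label{eq:recurrence}
  w_{t+1}-Aw_t=s^{-1}(\Delta K-c\,\Delta M)\,w_t-\Delta M\,w_{t+1}
  =:\bigl(E(\kk)w\bigr)_t .
\end{equation}
The eigenvalues at $\kk$ no longer appear. The operator $E(\kk)$ on
$\ell^\infty$ is a combination of the monomials \eqref{eq:monomials} with fixed
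operator coefficients, and
\[
  \norm{E(\kk)}\le s^{-1}\bigl(\norm{\Delta K}+(c+s)\norm{\Delta M}\bigr)
  \le\frac{\delta}{8s}=\frac{\gamma}{4}.
\]

\paragraph{Solving the recurrence.}
We sum forward in the coordinates where $A$ contracts and backward in those
where it expands. For $g\in\ell^\infty$ define
\[
  (Gg)_t=\sum_{\tau=0}^{t-1}A^{t-1-\tau}Pg_\tau
        -\sum_{\tau=t}^{\infty}A^{t-1-\tau}Qg_\tau ,
\]
where negative powers of $A$ act only on the range of $Q$. By \eqref{eq:split},
\[
  \norm{G}\le\sum_{i\ge0}(1-\gamma)^i+\sum_{i\ge1}(1+\gamma)^{-i}=\frac2\gamma ,
\]
so $T(\kk)=GE(\kk)$ has norm at most $1/2$. For $g_\tau=w_{\tau+1}-Aw_\tau$, the
two sums defining $(Gg)_t$ telescope to $Pw_t-A^tPw_0$ and $-Qw_t$, respectively.
The second has no term at infinity because $w$ is bounded. Applying $G$ to
\eqref{eq:recurrence} therefore gives
\begin{equation}\label{eq:source}
  w=RP\uu+T(\kk)\,w,
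\end{equation}
where $R:\operatorname{range}P\to\ell^\infty$ is the fixed map $(Rx)_t=A^tx$.
This is a linear source problem, and its source has only $J$ degrees of freedom.

\paragraph{Counting monomials.}
Iterate \eqref{eq:source} and read off the entry $t=0$:
\begin{equation}\label{eq:expansion}
  \uu=F(\kk)P\uu+\bigl(T(\kk)^mw\bigr)_0,\qquad
  F(\kk)x=\sum_{\ell=0}^{m-1}\bigl(T(\kk)^\ell Rx\bigr)_0 .
\end{equation}
The $N\times J$ matrix $F(\kk)$ is a combination of the $(2m-1)^d$ phase monomials
with exponents $|\alpha_\nu|\le m-1$. Its coefficient matrices depend on neither
$\kk$ nor $\uu$. Let $W$ be the span of their columns. Then
$\dim W\le J(2m-1)^d$ and $F(\kk)P\uu\in W$. By \eqref{eq:kappa}, the $V$-norm of
the remainder in \eqref{eq:expansion} is at most
\[
  \mu^{-1/2}\,2^{-m}\norm{w}_\infty
  \le(\kappa/\mu)^{1/2}\,2^{-m}\sup_t\norm{w_t}_\kk
  =(\kappa/\mu)^{1/2}\,2^{-m}\norm{\uu}_\kk
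  \le\kappa\,2^{-m}\norm{\uu}_V .
\]
We have proved the following.

\begin{proposition}[Local approximation of the spectral subspace]\label{prop:local}
Suppose that the group $\calJ$ has gap $\delta$ at $\kk_0\in\BZ$, and let $L$
satisfy \eqref{eq:L}. For every $m\ge1$ there is a subspace $W$ of dimension at
most $J(2m-1)^d$ such that
\[
  \dist_V(\uu,W)\le\kappa\,2^{-m}\norm{\uu}_V
\]
whenever $\kk\in\BZ$, $\norm{\kk-\kk_0}\le\delta/(8L)$ and $\uu\in\calS(\kk)$.
\end{proposition}

If the gap holds throughout $\BZ$, this is the hypothesis of
Proposition~\ref{prop:cover} with
\begin{equation}\label{eq:choice}
  h=\frac{\delta}{8L},\qquad C_0=\kappa\sup_{\uu\in\calM}\norm{\uu}_V .
\end{equation}

\subsection{Bounds for isolated bands}

Taking $\calJ=\{j\}$ and using \eqref{eq:choice} in Proposition~\ref{prop:cover}
gives the first theorem of~\cite{Srivastava}.

\begin{theorem}[Isolated band]\label{thm:single}
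In the setting of Section~1, suppose that band $j$ has gap $\delta>0$ at every
point of $\BZ$, and let $L$ satisfy \eqref{eq:L}. Then every solution manifold
$\calM_j$ of this band satisfies
\[
  d_n(\calM_j,V)\le Ce^{-\beta n^{1/d}}\qquad(n\ge0),
\]
where
\[
  C=2\kappa\sup_{\uu\in\calM_j}\norm{\uu}_V,\qquad
  \beta=\frac{\log 2}{2\,(1+8DL/\delta)} .
\]
\end{theorem}

The rate increases strictly with $\delta/L$ and is of order $\delta/L$ when the
gap is small. The constant is proportional to the size of the eigenvector on the
real zone, which is at most the size of any holomorphic extension.

\subsection{Band crossings and multi-band bounds}

Proposition~\ref{prop:local} never requires the $z_j$ to be distinct, and it
covers all of $\calS(\kk)$ at once. The same substitution \eqref{eq:choice}
therefore gives the second theorem of~\cite{Srivastava}, whatever crossings occur
within the group.

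\begin{theorem}[Group of bands]\label{thm:multi}
In the setting of Section~1, suppose that a group of $J$ consecutive bands, for
instance the first $J$, has gap $\delta>0$ at every point of $\BZ$, and let $L$
satisfy \eqref{eq:L}. Then every solution manifold $\calM_J$ of the group
satisfies
\[
  d_n(\calM_J,V)\le Ce^{-\beta n^{1/d}}\qquad(n\ge0),
\]
where
\[
  C=2\kappa\sup_{\uu\in\calM_J}\norm{\uu}_V,\qquad
  \beta=\frac{\log 2}{2J^{1/d}\,(1+8DL/\delta)} .
\]
In particular, $d_n(\calM_J,V)\le Ce^{-\beta(n-J)^{1/d}}$ for $n\ge J$.
\end{theorem}

The statement in~\cite{Srivastava} lists $J$ among the quantities that determine
$C$, but not among those that determine $\beta$. Appendix~\ref{app:example} shows
that the factor $J^{-1/d}$ in the rate is unavoidable, unless $C$ is allowed to
depend on $N$. In that case the bound would say nothing, since $d_n=0$ for
$n\ge N$. Our constants do not involve $N$ directly, although $L$ may grow when a
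mesh is refined.

\subsection{Constants and hypotheses}\label{sec:scope}

Both proofs are now complete. We add three comments on their scope.

\paragraph{Constants in terms of a holomorphic extension.}
In~\cite{Srivastava} the constants are also described through a holomorphic
extension to $\BZ_\rho=\{\kk\in\C^d:\dist(\kk,\BZ)<\rho\}$. We have not needed to
construct one. If one is given, that form of the bound follows from
Proposition~\ref{prop:cover} as well. Suppose that $\calM(\kk)$ consists of the
values of $J$ holomorphic maps on $\BZ_\rho$, bounded there by $U_\rho$. Let
$\norm{\kk-\kk_0}\le\rho/3$. Cauchy's estimate on the disc
$\{\kk_0+\zeta(\kk-\kk_0):|\zeta|<3\}$ bounds the Taylor term of degree $\ell$ by
$3^{-\ell}U_\rho$. The terms of degree at least $m\ge1$ thus contribute at most
$2^{-m}U_\rho$, and the other terms have at most $Jm^d$ coefficients in all.
Taking $h=\rho/3$ gives
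\[
  d_n(\calM,V)\le2U_\rho\exp\Bigl(-\frac{\log2}{2(1+3D/\rho)}\,(n/J)^{1/d}\Bigr).
\]

\paragraph{Other discretizations.}
If the entries of $K$ and $M$ are polynomials of degree at most two in $\kk$, as
for plane waves, then $F(\kk)$ again contains at most $(2m-1)^d$ monomials and the
proof is unchanged. If $M\ge0$ is singular but $K+M>0$, the theorems apply to the
pair $(M,K+M)$. It has the same eigenvectors, with eigenvalues $1/(1+\lambda)$,
and $\delta$, $L$ and $\kappa$ are then computed for that pair.

\paragraph{Gaps that close.}
Proposition~\ref{prop:local} uses the gap only at $\kk_0$, so the group may vary
with $\kk_0$. Suppose only that $\lambda_{J'+1}-\lambda_J\ge\eta>0$ on $\BZ$ for
some $J'$ with $J\le J'<N$, and put $\delta=\eta/(J'-J+1)$. At each $\kk_0$, one
of the groups $\{1,\dots,i\}$ with $J\le i\le J'$ has gap $\delta$. The first $J$
bands therefore satisfy the bound of Theorem~\ref{thm:multi} with $J'$ in place
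of $J$ and with $L$ taken for the first $J'$ bands, even if bands $J$ and $J+1$
touch.

\section{Conclusions}\label{sec:conclusions}

For a Hermitian Bloch problem with positive definite mass matrix and the phase
structure \eqref{eq:monomials}, the width bound for an isolated group of bands
comes from the single identity \eqref{eq:source}. The gap makes $T(\kk)$ a
contraction on balls of radius $\delta/(8L)$, so $m$ iterations leave an error of
order $2^{-m}$. The phase structure confines those iterations to $J(2m-1)^d$
dimensions. Since no eigenvector is ever followed as a function of $\kk$,
crossings, gauge choices and topological obstructions to a smooth frame need no
separate treatment. We have not tried to optimize the numerical factors in
$\beta$.

\appendix
\section{Example: Flat Bands with an Explicit Lower Bound}\label{app:example}

Fix $0<r<1$ and integers $m,J\ge1$. Let $S_0,S_1:\C^{2m}\to\C^{2m-1}$ delete the
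last and the first coordinate, respectively, and put
\[
  B(\theta)=S_1-re^{i\theta}S_0,\qquad Z(\theta)=B(\theta)^HB(\theta).
\]
Since $S_0^H$ and $S_1^H$ are isometries, $\norm{B(\theta)^Hy}\ge(1-r)\norm{y}$.
The kernel of $Z(\theta)$ is spanned by $(r^\ell e^{i\ell\theta})_{0\le\ell<2m}$,
and its other eigenvalues are therefore at least $(1-r)^2$. Expanding the product
also gives $\norm{Z(\theta)-Z(\theta')}\le2|\theta-\theta'|$.

Take $\BZ=[-\pi,\pi]^d$ and $V=(\C^{2m})^{\otimes d}\otimes\C^J$ with the Euclidean
norm, so that $N=J(2m)^d$. Let $M=I$, and let $K(\kk)$ be the sum over $\nu$ of
$Z(k_\nu)$ acting on the $\nu$-th factor. This family has the structure
\eqref{eq:monomials}. Its first $J$ bands have eigenvalue zero, and we may take
$\delta=(1-r)^2$, $L=2\sqrt d$ and $\kappa=1$ for all $m$ and $J$. In the standard
basis $\mathbf e_{\alpha,j}$ their eigenvectors are
\[
  \uu_j(\kk)=\sum_{\alpha\in\{0,\dots,2m-1\}^d}
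  r^{|\alpha|}e^{i\alpha\cdot\kk}\,\mathbf e_{\alpha,j},
  \qquad |\alpha|=\alpha_1+\dots+\alpha_d .
\]
They are bounded independently of $m$ and $J$ on $\BZ_\rho$ for each
$\rho<\log(1/r)$, and in particular for $\rho=\delta/(2L)$.

Suppose that a subspace $W$ of dimension $n=Jm^d$ lies within $\varepsilon$ of
every $\uu_j(\kk)$. Averaging $e^{-i\alpha\cdot\kk}\uu_j(\kk)$ over $\BZ$ gives
\[
  \dist(\mathbf e_{\alpha,j},W)\le r^{-|\alpha|}\varepsilon\le r^{-2dm}\varepsilon .
\]
The squares of these $N$ distances add up to $N-n\ge N/2$. Hence the set $\calM_J$
of these eigenvectors satisfies
\[
  d_n(\calM_J,V)\ge2^{-1/2}\,r^{2dm}
  =2^{-1/2}\exp\bigl(-2d\log(1/r)\,(n/J)^{1/d}\bigr).
\]
Letting $m\to\infty$, we see that any bound $Ce^{-\beta(n-J)^{1/d}}$ with constants
independent of $N$ must have
\[
  \beta\le2d\log(1/r)\,J^{-1/d},
\]
and that the exponent $1/d$ cannot be increased.

The example also explains the form of \eqref{eq:L}. Conjugation by
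$\operatorname{diag}(e^{i\ell\theta})$ carries $Z(0)$ to $Z(\theta)$, so all bands
are flat for every $r$. Yet the admissible rate tends to zero as $r\to1$. In a
bound governed by $\delta/L$ with constants independent of $N$, the number $L$
must therefore control the variation of the matrices, and not merely the slopes
of the bands.

\end{document}
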